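# Linear Fixable Assignments via Nonnegative Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Kimura and Makino: a non-trivial linear locally fixable assignment of a 0-1 integer linear system, if one exists, can be found in pseudo-polynomial time, and in polynomial time if all coefficients are $0$ or $\pm1$. We show that the prime clauses of an inequality are exactly the cycles of a digraph of pseudo-polynomial size. Vertex potentials then give one explicit system of linear inequalities, which proves both time bounds without the ellipsoid method or a separation algorithm. The construction extends to bounded integer variables. Combined with unit propagation, it solves bounded quadratic, Horn and q-Horn systems in pseudo-polynomial time.

## 1 Introduction

An integer linear system asks for an integer vector $x$ in a given box with $Gx\ge h$. The problem is NP-hard, and a common way to shrink an instance is to fix some variables without changing its feasibility. For the Boolean satisfiability problem, the autark assignments of Monien and Speckenmeyer [12] serve this purpose. Kullmann [8] showed that some of them, the simple linear ones, are the sign patterns of a polyhedral cone with one inequality per clause. They can therefore be found by linear programming.

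Kimura and Makino [6] carried this idea over to integer linear systems; see [7] for the journal version. They replace each row by its prime conjunctive normal form (CNF) and take Kullmann's cone of the result. The cone may have exponentially many defining inequalities. Their main algorithmic result [6, Theorem 8] is that a nonzero vector of the cone can nevertheless be found in pseudo-polynomial time, and in polynomial time when $G$ has entries in $\{0,\pm1\}$.

The proof in [6] has four parts. Optimization over the cone is reduced to separation by the ellipsoid method [2]. Separation for one row is split into $n+1$ knapsack problems with two-sided constraints, in order to enforce primality. These problems are solved by dynamic programming. Finally, the $\{0,\pm1\}$ case receives its own description of the prime clauses and its own separation algorithm.

### Results of this paper

We replace these four parts by one observation. Scan the literals of a row from the heaviest to the lightest, take some of them, and stop as soon as their weight exceeds the slack of the row. The clauses obtained in this way are exactly the prime ones, so primality does not have to be enforced. This leads to the following statements, where $G$ is $m\times n$ and $\gamma=\max\{1,\max_{i,j}|g_{ij}|\}$.

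(1) For 0-1 variables, the cone is the projection of an explicit system of at most $2mn^2\gamma$ inequalities with coefficients in $\{0,\pm1\}$. Both parts of [6, Theorem 8] follow (Theorem 1).

(2) For variables in $\{0,\dots,d\}$, the corresponding cone of [6, Section 5] is the projection of such a system with $O(mn^2d^2\gamma)$ inequalities (Theorem 2).

(3) Bounded q-Horn systems are solved in pseudo-polynomial time by (2) together with unit propagation (Theorem 3).

The proof of (1) occupies Sections 2 and 3. The only fact it quotes is that a system of rational linear inequalities can be solved, or found infeasible, in time polynomial in its encoding length [5]. Section 5 is an independent supplement with short proofs of two maximality results of [6].

The tools we use are known. Potentials go back to Gallai [1], and the replacement of a separation algorithm by a compact linear system is due to Martin [10]. The closest construction is that of Kurokawa et al. [9], who compress a given constraint matrix into a decision diagram and put a potential on its vertices. Our digraph is a variant of the usual knapsack network [4]. It is standard that minimality of a cover is decided by its lightest element. A form of this fact is used in [6], and it underlies dynamic programs that count minimal winning coalitions [11, 14]. Compact formulations of lifted minimal cover inequalities for knapsacks with few distinct weights appear in [3]. Our contribution is to combine these tools into a direct proof of the theorem.

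## 2 Integer linear systems and linear fixable assignments

In this section, we define the cone and describe its inequalities. Consider the system

$$Gx\ge h,\qquad x\in\{0,1\}^n, \tag{1}$$

where $G\in\mathbb Z^{m\times n}$ and $h\in\mathbb Z^m$. A partial assignment $A$ is *locally fixable* if, for each row, every point satisfying the row still satisfies it after being overwritten by $A$. Such an assignment clearly preserves feasibility.

For $y\in\mathbb R^n$, let $y(x_j)=y_j$ and $y(\overline x_j)=-y_j$. For a clause $c$, let $y(c)=\sum_{\lambda\in c}y(\lambda)$. Let $A(y)$ be the partial assignment that makes a literal $\lambda$ true exactly when $y(\lambda)>0$. It is *non-trivial* if $y\neq0$. For a CNF $\varphi$, define

$$K(\varphi)=\{y\in\mathbb R^n\mid y(c)\ge0\text{ for all clauses }c\text{ of }\varphi\}.$$

**Lemma 1** ([8])**.** *If $y\in K(\varphi)$, then a solution of $\varphi$ remains a solution when overwritten by $A(y)$.*

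*Proof.* Let $c$ be a clause. Since $y(c)\ge0$, either some $\lambda\in c$ has $y(\lambda)>0$ and becomes true, or $y$ vanishes on $c$ and no variable of $c$ is changed. □

A *prime clause* of an inequality is an inclusion-minimal clause implied by it. Let $\varphi_i$ be the conjunction of the prime clauses of the $i$th row of (1). It is equivalent to that row.

**Definition 1** ([6])**.** *Let $K(G,h)=\bigcap_{i=1}^mK(\varphi_i)$. The linear locally fixable assignments of* (1) *are the assignments $A(y)$ with $y\in K(G,h)$.*

These assignments are locally fixable by Lemma 1. Our task is to find a nonzero vector in $K(G,h)$.

Fix one row $\sum_jg_jx_j\ge\eta$, and let $a_j=|g_j|$. For this row only, renumber the variables so that those with nonzero coefficients are $x_1,\dots,x_k$ and

$$a_1\ge a_2\ge\dots\ge a_k>0. \tag{2}$$

Let $\lambda_j=x_j$ if $g_j>0$, and $\lambda_j=\overline x_j$ if $g_j<0$. Define the *slack* by $s=\sum_{j:g_j>0}g_j-\eta$. Then the row reads

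$$\sum_{j:\ \lambda_j\text{ is false}}a_j\le s. \tag{3}$$

A set $C\subseteq\{1,\dots,k\}$ is a *cover* if its weight $a(C)=\sum_{j\in C}a_j$ exceeds $s$.

**Lemma 2.** *The prime clauses of the row are the clauses $\bigvee_{j\in C}\lambda_j$ for the minimal covers $C$.*

*Proof.* For a clause $c$, let $C=\{j\mid\lambda_j\in c\}$. Every point falsifying $c$ makes $\lambda_j$ false for all $j\in C$, and one such point makes all other $\lambda_j$ true. By (3), the row therefore implies $c$ if and only if $C$ is a cover. Taking minimal clauses gives the claim. □

Minimal covers correspond to the extreme infeasible points of [6], so $K(G,h)$ is precisely the cone considered there.

## 3 Computing a linear fixable assignment for 0-1 integer linear systems

We continue with the fixed row. If $s<0$, its only prime clause is empty. If $s\ge a_1+\dots+a_k$, it has no prime clause. In both cases the row puts no condition on $y$, and we discard it. Hence we may assume

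$$0\le s<a_1+\dots+a_k\le n\gamma. \tag{4}$$

Define a digraph $H$ with vertices $(j,w)$ for integers $0\le j\le k$ and $0\le w\le s$. Its *root* is $r=(0,0)$. For $j=1,\dots,k$, two arcs leave each vertex $(j-1,w)$.

- The arc that *skips* $j$ has length $0$ and goes to $(j,w)$.
- The arc that *takes* $j$ has length $y(\lambda_j)$. It goes to $(j,w+a_j)$ if $w+a_j\le s$, and to $r$ otherwise.

Cycles are directed and simple, and a loop counts as a cycle.

**Lemma 3.** *The sets of indices taken by the cycles of $H$ are exactly the minimal covers.*

*Proof.* Every arc that does not enter $r$ increases the first coordinate, so every cycle passes through $r$. Starting from $r$, a cycle takes or skips $1,2,\dots$ in turn. The second coordinate records the weight taken so far, and the cycle closes as soon as this weight exceeds $s$. Thus a set $C$ is taken by a cycle if and only if it is nonempty and

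$$a(C)-a_{\max C}\le s<a(C).$$

By (2), $a_{\max C}$ is the smallest weight in $C$. The condition therefore says that $C$ is a cover and that deleting any one element leaves a non-cover. □

By Lemmas 2 and 3, $y(c)\ge0$ holds for all prime clauses $c$ of the row if and only if $H$ has no cycle of negative length. The following classical fact makes this condition explicit.

**Lemma 4** ([1])**.** *A finite digraph with real arc lengths $\ell$ has no negative cycle if and only if there are real numbers $p_v$, one for each vertex, such that*

$$p_v-p_u\le\ell(e)\qquad\text{for every arc }e\text{ from }u\text{ to }v. \tag{5}$$

*Proof.* Summing (5) around a cycle shows that its length is nonnegative. Conversely, suppose that no cycle is negative. Let $p_v$ be the minimum length of a walk ending at $v$, where walks with no arcs are allowed. The minimum exists because deleting a cycle from a walk does not increase its length. Appending $e$ to a shortest walk ending at $u$ gives (5). □

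We can now prove the main theorem.

**Theorem 1.** *The cone $K(G,h)$ is the projection of the solution set of an explicit homogeneous system of at most $2mn^2\gamma$ linear inequalities with coefficients in $\{0,\pm1\}$. Consequently, we can find a non-trivial linear locally fixable assignment of* (1)*, or decide that none exists, in time polynomial in $\gamma$ and the input length. In particular, the time is polynomial if $G\in\{0,\pm1\}^{m\times n}$.*

*Proof.* Write down (5) for the digraph of each remaining row, with common unknowns $y$ and separate unknowns $p$ for each row. Every arc length is $0$ or $\pm y_j$, so this is a homogeneous linear system in $(y,p)$ with coefficients in $\{0,\pm1\}$. By Lemmas 2–4, its projection onto $y$ is $K(G,h)$. By (4), each row contributes $2k(s+1)\le2n^2\gamma$ inequalities.

A cone contains a nonzero vector if and only if it contains one with $y_j\ge1$ or $-y_j\ge1$ for some $j$. Add each of these $2n$ inequalities in turn, and solve the resulting system by a polynomial-time linear programming algorithm. For $G\in\{0,\pm1\}^{m\times n}$ we have $\gamma=1$. □

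**Example 1.** *For $3x_1+2x_2+2x_3+x_4\ge5$ we have $s=3$. The four cycles of $H$ take $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,3\}$. The third one is $r\to(1,3)\to(2,3)\to(3,3)\to r$. The cone contains $y=(1,0,0,-1)$, so $(x_1,x_4)=(1,0)$ is locally fixable.*

*The order* (2) *is essential. In the reverse order, a cycle would take the non-minimal cover $\{2,3,4\}$, and its inequality $y_2+y_3+y_4\ge0$ would exclude this vector.*

## 4 Computing a linear fixable assignment for general integer linear systems

In this section, we consider

$$Gx\ge h,\qquad x_j\in\{0,\dots,d_j\}\quad(j=1,\dots,n), \tag{6}$$

where $1\le d_j\le d$. As in [6], we use Boolean variables $x_{jq}$ for $1\le q\le d_j$, which stand for "$x_j\ge q$". They are subject to the *order clauses* $x_{jq}\vee\overline x_{j,q+1}$ for $q<d_j$.

Fix a row and number its variables as in (2). Let $t_j=d_j-x_j$ if $g_j>0$, and $t_j=x_j$ if $g_j<0$. The row becomes $\sum_ja_jt_j\le s$, where now $s=\sum_{j:g_j>0}g_jd_j-\eta$. For $1\le q\le d_j$, let $\lambda_{jq}$ be the literal "$t_j<q$". This is $x_{j,d_j-q+1}$ if $g_j>0$, and $\overline x_{jq}$ if $g_j<0$.

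A *cover* is now an integer vector $t$ with $0\le t_j\le d_j$ and $\sum_ja_jt_j>s$. Each componentwise minimal cover $t$ gives the clause $\bigvee_{j:t_j>0}\lambda_{j,t_j}$. Every cover dominates a minimal one, so a point satisfies the row if and only if it satisfies all these clauses.

Let $\Phi$ consist of the clauses of all rows and the order clauses. When all $d_j$ equal $d$, this is the CNF of [6, Section 5]. By Lemma 1, the vectors of $K(\Phi)$ give locally fixable assignments of the encoded system.

**Theorem 2.** *The cone $K(\Phi)$ is the projection of the solution set of an explicit homogeneous system of $O(mn^2d^2\gamma)$ linear inequalities with coefficients in $\{0,\pm1\}$. We can find a nonzero vector in it, or decide that none exists, in time polynomial in $d$, $\gamma$ and the input length.*

*Proof.* As before, we need only consider rows with $0\le s<\sum_ja_jd_j\le nd\gamma$. Define the vertices of $H$ as in Section 3. For $j=1,\dots,k$ and $q=0,\dots,d_j$, let an arc choosing $t_j=q$ lead from $(j-1,w)$

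- to $(j,w+qa_j)$ if $w+qa_j\le s$, and
- to $r$ if $s<w+qa_j\le s+a_j$.

There is no arc for larger $q$. The length of the arc is $y(\lambda_{jq})$ if $q\ge1$, and $0$ if $q=0$.

A cycle determines a vector $t$, whose entries not reached by the cycle are zero. The vectors obtained are exactly the covers that stop being covers when their last nonzero entry is decreased by one. By (2), these are the minimal covers. Now write down (5) for every row, add the inequalities $y_{jq}\ge y_{j,q+1}$ of the order clauses, and conclude as in Theorem 1. Each row contributes at most $k(d+1)(s+1)$ inequalities. □

The matrix $G$ is *q-Horn* if some $\alpha\in[0,1]^n$ satisfies

$$\sum_{j:g_{ij}>0}\alpha_j+\sum_{j:g_{ij}<0}(1-\alpha_j)\le1\qquad(i=1,\dots,m). \tag{7}$$

This includes *quadratic* matrices, which have at most two nonzero entries per row (take all $\alpha_j=1/2$). It also includes *Horn* matrices, which have at most one positive entry per row (take all $\alpha_j=1$). The next lemma adapts the argument for CNFs of Kullmann [8] and van Maaren [15].

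**Lemma 5.** *Suppose that $n\ge1$, that $G$ is q-Horn, and that* (6) *is feasible. If every clause of $\Phi$ has at least two literals, then $K(\Phi)\ne\{0\}$.*

*Proof.* Let $y_{jq}=1-2\alpha_j$ for all $j$ and $q$. An order clause $c$ has $y(c)=0$. A clause $c$ of a row has at most one literal for each $j$, so (7) gives $y(c)\ge|c|-2\ge0$. Thus $y\in K(\Phi)$, and we are done unless all $\alpha_j$ equal $1/2$.

In that case, (7) shows that every clause has exactly two literals. Take a solution of $\Phi$, and write $+1$ for true and $-1$ for false. This gives a nonzero vector of $K(\Phi)$. □

**Theorem 3.** *If $G$ is q-Horn, then* (6) *can be solved in time polynomial in $d$, $\gamma$ and the input length by repeatedly applying unit propagation and the assignments of Theorem 2.*

*Proof.* Repeatedly apply the first of the following rules that is applicable.

1. If some row has $s<0$, report infeasibility.
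2. If no variable remains, output the values fixed so far.
3. If some row has $a_jd_j>s$ for some $j$, impose $t_j\le\lfloor s/a_j\rfloor$. This is unit propagation.
4. If $K(\Phi)=\{0\}$, report infeasibility. Otherwise find a nonzero $y\in K(\Phi)$. Impose $x_j\ge q$ whenever $y_{jq}>0$, and $x_j<q$ whenever $y_{jq}<0$.

After rules 3 and 4, translate the box so that its lower corner is $0$, and substitute the fixed variables. The matrix remains q-Horn.

Rules 1–3 are clearly correct. When rule 4 is reached, no cover has fewer than two nonzero entries, so a report of infeasibility is correct by Lemma 5. The bounds imposed by rule 4 are consistent because $y_{jq}\ge y_{j,q+1}$, and they preserve feasibility by Lemma 1. Each round that does not stop decreases $\sum_jd_j$, so there are at most $nd+1$ rounds. □

Theorem 3 corresponds to [6, Theorem 9], whose statement does not mention unit propagation. With the cone used there and here, that step cannot be left out.

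**Example 2.** *The 0-1 Horn system*

$$x_1\ge1,\qquad x_2-x_1\ge0,\qquad x_3-x_1-x_2\ge-1,\qquad x_1-x_3\ge0$$

*has the solution $(1,1,1)$. Its cone is given by $0\le y_1\le y_2$ and $y_1+y_2\le y_3\le y_1$, and so equals $\{0\}$.*

## 5 Maximality of the cones

The choice of cone in [6] is motivated by maximality results. We finish with short proofs of two of them, Theorems 4 and 7 of [6].

Let $\varphi$ be a CNF with nonempty clauses. Call $y$ *satisfying* if $A(y)$ makes a literal of every clause true. Call $y$ *autark* if $A(y)$ does so for every clause in which it assigns a variable. A *weighting* gives each clause $c$ a linear form $f_c(y)=\sum_{\lambda\in c}v_{c\lambda}y(\lambda)$, whose weights $v_{c\lambda}$ are nonnegative and not all zero. It is *positive* if all weights are positive. We write $z\gg0$ if all entries of $z$ are positive.

**Proposition 1.** *Let $N$ be a real matrix with $n$ columns.*

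(i) *If every $y$ with $Ny\gg0$ is satisfying, then some weighting has $f_c(y)>0$ for all such $y$ and all $c$.*

(ii) *If every $y$ with $Ny\ge0$ is autark, then some positive weighting has $f_c(y)\ge0$ for all such $y$ and all $c$.*

(iii) *Suppose that $\varphi$ has no negative literal and that no clause contains another. Then, for every positive weighting, $\{y\mid f_c(y)\ge0\text{ for all }c\}$ is a maximal convex set of autark vectors.*

We use two standard theorems of the alternative [13, Chapter 7]. Motzkin's theorem states that if $Ny\gg0$, $Sy\le0$ has no solution, then $uN=vS$ for some $u,v\ge0$ with $u\ne0$. Farkas' lemma states that if $By\ge0$ implies $by\ge0$, then $b=uB$ for some $u\ge0$.

*Proof.* For (i) and (ii), fix a clause $c$, and let $S$ be the matrix with $Sy=(y(\lambda))_{\lambda\in c}$.

(i): We may assume that $Ny\gg0$ has a solution. No such solution has $Sy\le0$, so Motzkin's theorem gives $u$ and $v$ as above. Then $f_c(y)=vSy=uNy>0$ whenever $Ny\gg0$. In particular, $v\neq0$.

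(ii): The conditions $Ny\ge0$ and $-Sy\ge0$ imply $Sy=0$, and hence $\mathbf 1Sy\ge0$, where $\mathbf 1$ is the all-one row vector. Farkas' lemma gives $\mathbf 1S=uN-wS$ with $u,w\ge0$. Take $f_c(y)=(\mathbf 1+w)Sy=uNy$.

(iii): The vectors of the cone are autark by the argument of Lemma 1. For maximality, we shorten the midpoint argument of [6]. Suppose that $f_c(y)<0$. Let $z_j=-y_j-\varepsilon$ for $x_j\in c$, and $z_j=L$ otherwise. For small $\varepsilon>0$ we have $f_c(z)\ge0$. Every other clause has a variable outside $c$, so $z$ lies in the cone for large $L$. But $(y+z)/2$ is negative on every variable of $c$, and hence is not autark. □
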